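# Finite-time stochastic control of networks by local noise: A dimension-free law for the threshold, control time and energy consumption at strong gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise can stabilize a complex system in finite time when one Brownian motion drives all of its nodes. This paper studies the local scheme, in which each node feeds back its own state through its own noise, with gain $k$, steepness exponent $\alpha\in[1/2,1)$ and pairwise noise correlation $c$. Consider a linear network with an arbitrary real matrix $A$ under the linear part of this feedback. We prove that its almost sure growth rate ($q=0$) and its moment growth rates ($0<q\le2$) equal
$$\tfrac{k^2}{2}\left[cq+(1-c)\max\{q,\mu\}-1+o(1)\right]\qquad\text{as }\|A\|/k^2\to0,$$
uniformly in the size, topology, weights and signs of the network. Here $\mu\in[0,2]$ is computed from a Perron root. For strongly connected networks and $c<1$, these rates, when nonzero, determine whether finite-time control succeeds, the leading term of the control time, and which energies are integrable. For May's ecosystem with $N$ species and $k^2=N^\beta$, $\beta>1/2$, control succeeds with high probability if $\beta>1-c$ and fails if $\beta<1-c$. For nonlinear networks with a componentwise linear bound, we give a sufficient gain and explicit estimates of time and energy.

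**Keywords:** finite-time control, stabilization by noise, signed networks, Lyapunov exponent, control time and energy consumption

## 1. Introduction

Closed-loop control of a large network is judged by the gain, the time and the energy that it needs. Sun et al. (2017) estimated these quantities for a deterministic finite-time controller. Feedback can also be placed in the diffusion term. It then gives asymptotic stability (Mao, 1994; Appleby et al., 2008) and, with non-Lipschitz coefficients, finite-time stability (Yu et al., 2019). Peng and Zhou (2023) estimated time and energy for a controller of the latter kind. Their gain condition is $k>\sqrt{2L}$, where $L$ is a one-sided Lipschitz constant, while the deterministic condition is $k>L$. For the random ecosystem of May (1972) with $N$ species, this lowers the gain from order $N^{1/2}$ to order $N^{1/4}$.

That controller is centralized. Every node must know the norm of the whole state and must receive the same noise. It is natural to ask what remains when each node uses its own state and the noises are imperfectly correlated. The usual criterion, based on the Euclidean norm, gives no answer for large unstable networks once the correlation is below $1/2$ (see Section 4). One then needs the Lyapunov exponent of a product of large noncommuting random matrices.

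This exponent has mostly been studied for nonnegative couplings. Evans et al. (2013) expressed it through a stationary distribution, computed it for two nodes, and expanded it for fast dispersal. Weak coupling on a lattice is treated by Carmona and Molchanov (1994) and Cranston et al. (2002). Tree and mean-field calculations appear in Derrida and Spohn (1988), Bouchaud and Mézard (2000), Gueudré et al. (2014) and Bernard et al. (2025). With nonnegative couplings the solution is a sum of positive terms over paths, so any one path gives a lower bound. Ecosystems and neural networks have couplings of both signs, and their paths can cancel. Derrida et al. (1993) handled cancellation on a tree with independent random phases. We know of no corresponding result for an arbitrary fixed signed network.

In this paper we determine the exponent to leading order at strong gain, for every real matrix, with an error that does not depend on the dimension (Theorem 1). The main step shows that forcing all paths through a chosen node at a random time increases the expected logarithm of their sum by at most an absolute constant (Lemma 3). We then derive the threshold, the control time and the integrable energies for the local finite-time controller on strongly connected linear networks (Theorem 2), and a sufficient condition for nonlinear networks (Theorem 3).

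Section 2 sets up the model. Section 3 states the results and applies them to examples. Section 4 compares the local, centralized and deterministic schemes. The proofs are in Section 5, and Section 6 lists what remains open.

**Notations.** $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|x\|_1=\sum_i|x_i|$. The coordinate vectors are $e_j$, and $E_j=e_je_j^{\top}$. The spectral radius is $\rho(\cdot)$, and $\mathrm{Sgn}(0)=0$. The processes $B_0,\dots,B_N$ are independent standard Brownian motions. A matrix is irreducible if its directed graph is strongly connected.

## 2. Model Formulation

Fix $c\in[0,1]$ and put $W_i=\sqrt c\,B_0+\sqrt{1-c}\,B_i$. We consider the Itô system
$$\mathrm dx_i=f_i(x)\,\mathrm dt+u(x_i)\,\mathrm dW_i,\qquad i=1,\dots,N,\tag{1}$$
with deterministic initial state $x_0$ and the local controller
$$u(s)=k\,\mathrm{Sgn}(s)\max\{|s|,|s|^\alpha\},\qquad k>0,\quad \tfrac12\le\alpha<1.\tag{2}$$
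We write $\boldsymbol u(x)=(u(x_i))_{i\le N}$.

**Condition 1.** $f$ is locally Lipschitz and $f(0)=0$.

**Condition 2.** There are $\ell_{ij}\ge0$ such that $\mathrm{Sgn}(x_i)f_i(x)\le\sum_j\ell_{ij}|x_j|$ for all $x$ and $i$. We put $L_1=\max_j\sum_i\ell_{ij}$.

Both conditions hold for $f(x)=Ax$. Since $u$ is locally $\frac12$-Hölder, the argument of Yamada and Watanabe (1971), applied to each coordinate, gives pathwise uniqueness and
$$\mathrm d|x_i|=\mathrm{Sgn}(x_i)f_i(x)\,\mathrm dt+u(|x_i|)\,\mathrm dW_i.\tag{3}$$
Thus $e^{-L_1t}\|x(t)\|_1$ is a nonnegative local supermartingale. The solution is therefore global and Markov, and the origin is absorbing.

**Definition 1.** The control time and the $L^q$ energy are
$$\tau=\inf\{t\ge0:x(t)=0\},\qquad \mathcal E_q=\int_0^\tau\|\boldsymbol u(x(t))\|^q\,\mathrm dt.$$
System (1) is *finite-time stable* if $\mathbb P(\tau<\infty)=1$ for every $x_0$.

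For a real matrix $A=[a_{ij}]$, let $G$ solve
$$\mathrm dG=AG\,\mathrm dt+k\sum_iE_iG\,\mathrm dW_i,\qquad G(0)=I,\tag{4}$$
and put $G(t,s)=G(t)G(s)^{-1}$. The growth rates are
$$\lambda_0=\lim_{t\to\infty}\frac{\log\|G(t)\|}{t}\quad\text{a.s.},\qquad \lambda_q=\lim_{t\to\infty}\frac{\log\mathbb E\|G(t)\|^q}{qt}\quad(q>0).$$
They exist by subadditivity. The map $q\mapsto\lambda_q$ is nondecreasing. Moreover $\lambda_q\to\lambda_0$ as $q\to0$, because $\lambda_q\le(qt)^{-1}\log\mathbb E\|G(t)\|^q$ for each $t$.

**Definition 2.** Let $\|A\|\le k^2/2$. The *branching exponent* is
$$\mu=\inf\left\{p>0:\rho\big([b_{ji}^{\,p}]\big)\le1\right\},\qquad\text{where}\quad b_{ji}=\max_{r\ge1}\frac{|(A^r)_{ji}|}{k^{2r}}.$$

We have
$$b_{ji}\le\|A\|/k^2,\qquad \sum_jb_{ji}^2\le2\|A\|^2/k^4,\tag{5}$$
so $0\le\mu\le2$.

**Remark 1.** The following heuristic, familiar from directed polymers, explains $\mu$ when $c=0$. Suppose that a node passes a fraction $\varepsilon$ of its amplitude to each of $M$ others. After time $t$, the luckiest of them has multiplied its share by about $\exp(k\sqrt{2t\log M}-k^2t/2)$. Repeating this with the best $t$ gives the rate $k^2(\mu-1)/2$, where $M\varepsilon^\mu=1$.

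## 3. Realization of Stabilization and Synchronization

### 3.1. Stabilization

**Theorem 1.** *For every $\delta>0$ there is $\eta\in(0,\frac12]$, depending only on $\delta$, with the following property. For all $N$, all real $N\times N$ matrices $A$ with $\|A\|\le\eta k^2$, all $c\in[0,1]$ and all $q\in[0,2]$,*
$$\left|\lambda_q-\frac{k^2}{2}\big[cq+(1-c)\max\{q,\mu\}-1\big]\right|\le\delta k^2 .$$

The next theorem holds at every gain. It shows that these rates govern the non-Lipschitz controller (2).

**Theorem 2.** *Let $f(x)=Ax$ with $A$ irreducible, let $c<1$, and let $0<q\le2$.*

1. *If $\lambda_0<0$, then $\mathbb E\tau<\infty$ for every $x_0$, and $\mathbb E\tau/\log\|x_0\|\to1/|\lambda_0|$ as $\|x_0\|\to\infty$.*
2. *If $\lambda_0>0$, then $\mathbb P(\tau<\infty)\to0$ as $\|x_0\|\to\infty$.*
3. *If $\lambda_q<0$, then $\mathbb E\mathcal E_q\le C(1+\|x_0\|^q)$ with $C$ independent of $x_0$. If $\lambda_q>0$, then $\mathbb E\mathcal E_q=\infty$ whenever $\|x_0\|$ is large enough.*

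*The finiteness assertions in 1 and 3 hold for all $A$ and all $c\in[0,1]$.*

Combining the two theorems gives the threshold.

**Corollary 1.** *Let $f(x)=Ax$ with $A$ irreducible, let $c<1$, and let $\|A\|\le\eta(\delta)k^2$. System (1) is finite-time stable if $(1-c)\mu<1-2\delta$, and it is not if $(1-c)\mu>1+2\delta$. For $0<q\le2$, the expected energy is finite if $cq+(1-c)\max\{q,\mu\}<1-2\delta$. It is infinite for large initial states if this quantity exceeds $1+2\delta$.*

For nonlinear networks we have explicit estimates.

**Theorem 3.** *Assume Conditions 1 and 2, and suppose that for some $p\in(0,1)$*
$$\max_j\sum_i(\ell_{ij}/k^2)^p\le p(1-p)/8 .\tag{6}$$
*Put $\omega=p(1-p)k^2/4$ and $S_0=\sum_i|x_{0,i}|^p$. Then for every $c\in[0,1]$ and $0<q\le p$,*
$$\mathbb E\tau\le T^{\rm Sup}:=\frac1{k^2}+\frac1\omega\left[\log^+(2S_0)+\frac{1+\log\frac{5N}{1-\alpha}}{1-\alpha}\right],\qquad 
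\mathbb E\mathcal E_q\le k^q\left(N^{p/2}T^{\rm Sup}+\frac{2S_0}{\omega}\right).$$

**Remark 2.** If each column of $[\ell_{ij}]$ has at most $\Delta$ nonzero entries, the left side of (6) is at most $\Delta^{1-p}(L_1/k^2)^p$. Taking $1-p=1/(2+\log\Delta)$ shows that $k^2\ge CL_1(2+\log\Delta)$ suffices, with $C$ absolute.

**Example 1.** Let $A$ be the adjacency matrix of a connected $\Delta$-regular graph, with arbitrary signs on its entries. Take $c<1$ and $k^2=\Delta^\beta$ with $\beta>1$. For $p\le1$,
$$\Delta^{1-p\beta}\le\sum_jb_{ji}^p\le\sum_{r\ge1}\Delta^{r(1-p\beta)}.$$
The Perron root lies between the least and greatest column sums, so $\mu\to1/\beta$ as $\Delta\to\infty$. Whatever the size of the graph and the signs,
$$\lim_{\|x_0\|\to\infty}\frac{\mathbb E\tau}{\log\|x_0\|}=\frac{2}{k^2}\left(\frac{\beta}{\beta-1+c}+o(1)\right).$$

**Example 2.** In May's ecosystem, $a_{ii}=-r$. The other entries are independent, with law $\mathscr N(0,\sigma^2)$ with probability $p_0$ and equal to zero otherwise. Fix $r$, $\sigma>0$, $p_0>0$ and $c$, and take $k^2=N^\beta$ with $\beta>1/2$.

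With probability tending to one, $A$ is irreducible, $\|A\|\le C\sqrt N$, and every column has at least $N/C$ entries of modulus at least $\sigma$. For $0<p\le2$, (5) and Hölder's inequality then give
$$C^{-1}\sigma^pN^{1-p\beta}\le\sum_jb_{ji}^p\le N^{1-p/2}\big(2\|A\|^2/k^4\big)^{p/2}\le C'N^{1-p\beta}.$$
Hence, in probability,
$$\mu\to\frac1\beta,\qquad \frac{\lambda_0}{k^2}\to\frac12\left(\frac{1-c}{\beta}-1\right).$$
With probability tending to one, the ecosystem is finite-time stable if $\beta>1-c$, and it is not if $\beta<1-c$.

The argument also allows $r$ to be a large multiple of $\sqrt N$. The uncontrolled ecosystem is then stable. For $1/2<\beta<1-c$, the linear noise in (4) nevertheless makes it grow at a rate of order $k^2$.

### 3.2. Synchronization

Let $x(t)$ be a global solution of $\dot x=f(x)$, with $f$ locally Lipschitz, and consider the response system
$$\mathrm dy_i=f_i(y)\,\mathrm dt+u(y_i-x_i)\,\mathrm dW_i.$$
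Suppose that $\mathrm{Sgn}(y_i-x_i)\,(f_i(y)-f_i(x))\le\sum_j\ell_{ij}|y_j-x_j|$. The proof of Theorem 3 uses only this inequality for the drift, so it applies to $y-x$. Under (6), the two systems synchronize in finite time, with the same estimates for the initial state $y_0-x_0$.

## 4. Comparison with Centralized and Deterministic Schemes

If $\langle x,Ax\rangle\le L\|x\|^2$, then Itô's formula for $\log\|G(t)x\|$ gives the classical bound
$$\lambda_0\le L+k^2\left(\frac12-c-\frac{1-c}{N}\right).$$
For $c>1/2$, a gain of order $\sqrt L$ therefore suffices in every dimension. Example 2 shows that this fails for every $c<1/2$. The value $1/2$ is thus the true boundary for a dimension-free gain condition of this form.

For May's ecosystem, the centralized scheme of Peng and Zhou works at $k$ of order $N^{1/4}$, and the deterministic scheme works at $k$ of order $N^{1/2}$. With independent noises, the local scheme fails at $k=N^{a}$ for every $a\in(1/4,1/2)$. By Remark 2 it succeeds at $k=C\sqrt{N\log N}$. The saving of a power of $N$ in the gain relies on correlation between the noises.

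Corollary 1 also explains the restriction $q<1$ in energy estimates for stochastic controllers. Fix $q\in(1,2]$. In the setting of the corollary, at strong gain, the expected $L^q$ energy is infinite for large initial states. The deterministic finite-time scheme has finite energy for every $q$.

## 5. Analytical Validation

For a square-integrable Brownian functional with Wiener chaos expansion $F=\sum_nF_n$, put
$$S_R(F)=\sum_{n\ge0}R^n\,\mathbb EF_n^2 .$$
We use two published results.

* **Hypercontractivity** (Janson, 1997, Chapter 5): $\mathbb EF^4\le S_3(F)^2$.
* **Irreducible products** (Furstenberg and Kifer, 1983; Benoist and Quint, 2016, Chapter 4): let $M_1,M_2,\dots$ be i.i.d. invertible matrices with $\mathbb E\log^+\|M_1^{\pm1}\|<\infty$. If no nonzero proper subspace is almost surely invariant, then $n^{-1}\mathbb E\log\|M_n\cdots M_1z\|$ converges to the top exponent, uniformly over unit vectors $z$.

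### 5.1. Upper Estimation of the Growth Rates

Fix $\delta\in(0,1/10)$. It suffices to prove Theorem 1 with error $C\delta k^2$. In Sections 5.1–5.3, $C$ is absolute, $C_\delta$ depends only on $\delta$, and $\eta$ is small in terms of $\delta$ alone.

**Reduction to independent noises.** Rescale time so that $k=1$. Then $G(t)=e^{\sqrt cB_0(t)-ct/2}G'(t)$, where $G'$ solves (4) with independent noises and squared gain $1-c$. So $\lambda_q=c(q-1)/2+\lambda_q'$. Liouville's formula for $\det G'$ and Itô's formula for $\|G'x\|^2$ give
$$-\eta-\tfrac{1-c}2\le\lambda_0'\le\lambda_2'\le\eta+\tfrac{1-c}2.\tag{7}$$
This settles the case $1-c\le\delta$. Otherwise $\|A\|/(1-c)\le\eta/\delta$. If $\eta^\delta\le\delta$, the quantities of Definition 2 for $G'$ satisfy $b_{ji}\le b'_{ji}\le b_{ji}^{1-\delta}$, so $\mu\le\mu'\le\mu/(1-\delta)$.

Except in Lemma 1, we may therefore assume $k=1$, $c=0$ and $\|A\|\le\eta$ until the end of Section 5.3.

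The first lemma is a fractional moment bound in the spirit of Aizenman and Molchanov (1993).

**Lemma 1.** *Let $k=1$, $c\in[0,1]$ and $0<p\le1$. Suppose that $v_i>0$ and $\sum_jv_j|a_{ji}|^p\le\varepsilon v_i$ for all $i$, with $\varepsilon<1$. Then for $t\le1$,*
$$\mathbb E\sum_jv_j|(G(t)x)_j|^p\le\left(e^{-p(1-p)t/2}+\frac{\varepsilon}{1-\varepsilon}\right)\sum_iv_i|x_i|^p.$$

*Proof.* Let $Z(t,s)$ be diagonal with entries $e^{W_i(t)-W_i(s)-(t-s)/2}$. Variation of constants gives
$$G(t)=\sum_{n\ge0}\int_{0<s_1<\dots<s_n<t}Z(t,s_n)AZ(s_n,s_{n-1})\cdots AZ(s_1,0)\,\mathrm ds.\tag{8}$$
A path with $n$ steps contributes the product of its entries of $A$, times a positive variable of mean $t^n/n!\le1$. Now use subadditivity of $|\cdot|^p$, Jensen's inequality for $n\ge1$, and $\mathbb EZ_{ii}(t,0)^p=e^{-p(1-p)t/2}$ for $n=0$. ∎

*Proof of the upper bound in Theorem 1.* We show that $\lambda_p\le(p-1)/2+\delta$ whenever $\mu+2\delta\le p\le2$. The bound then follows by taking $p=\max\{q,\mu\}+2\delta$, or from (7) if this number exceeds $2$.

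Since $\rho([b_{ji}^{p-\delta}])\le1$, there is a positive vector $v$ with $\sum_jv_jb_{ji}^{p-\delta}\le2v_i$. As $|(A^r)_{ji}|\le\eta^r$, we get
$$\sum_jv_j|(A^r)_{ji}|^p\le2\eta^{r\delta}v_i\qquad(r\ge1).\tag{9}$$
For $p\le1$, iterate Lemma 1 with $\varepsilon=2\eta^\delta$.

For $p>1$, put $\varepsilon=\delta/4$ and define
$$Q_{j0}(x)=x_j^2,\qquad Q_{jr}(x)=(A^rx)_j^2+\sum_i(A^r)_{ji}^2x_i^2\quad(r\ge1),$$
$$V(x)=\sum_{r\ge0}\varepsilon^{-rp}\sum_jv_jQ_{jr}(x)^{p/2},\qquad U(x)=\sum_{r\ge0}\varepsilon^{-rp}\sum_jv_j|(A^rx)_j|^p.$$
By (9), for small $\eta$,
$$D(x):=\sum_{r\ge1}\varepsilon^{-rp}\sum_{i,j}v_j|(A^r)_{ji}x_i|^p\le\varepsilon\sum_iv_i|x_i|^p.$$
Hence $U\le V\le U+D\le2U$. Also $U(Ax)\le\varepsilon^pU(x)$. So $V^{1/p}$ is a norm in which $A$ has norm at most $2\varepsilon$, and $\langle\nabla V,Ax\rangle\le2p\varepsilon V$.

For $r\ge1$, concavity of $s^{p/2}$ gives
$$\frac12\sum_ix_i^2\partial_i^2Q_{jr}^{p/2}\le pQ_{jr}^{p/2-1}\sum_i(A^r)_{ji}^2x_i^2\le p\sum_i|(A^r)_{ji}x_i|^p.$$
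These terms sum to at most $pD$. Therefore the generator of (4) satisfies
$$\mathscr LV\le p\left(\frac{p-1}2+3\varepsilon\right)V.$$
To justify Itô's formula, apply it to each $(Q_{jr}+\zeta)^{p/2}$, take expectations, and let $\zeta\downarrow0$. Gronwall's inequality now gives $\lambda_p\le(p-1)/2+3\varepsilon$. ∎

### 5.2. Estimation of Cancellations

We first need a small-ball estimate for functionals of infinite chaos order. Related estimates are due to Carbery and Wright (2001) for polynomials and Nazarov et al. (2003) for analytic functions. The Gaussian rotation in the proof is a classical device, which Kane (2011) used to compare a polynomial with its derivative.

**Lemma 2.** *There are absolute constants $R\ge3$ and $C$ such that $\mathbb E\log^2|F|\le C\,S_R(F)$ whenever $\mathbb EF^2=1$.*

*Proof.* Put $K=S_3(F)\ge1$. Jensen's inequality gives $K^a\le S_{3^a}(F)$ for $a\ge1$, and $\mathbb E(\log^+|F|)^2\le1$. So it suffices to bound $\mathbb E(\log^-|F|)^2$ by $CK^a$ with $a$ absolute. By orthogonal projection and Fatou's lemma, we may assume that $F$ is a polynomial in a finite standard Gaussian vector.

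Take independent copies $\xi_l,\xi_l'$ of this vector and put
$$h_l(z)=F(\xi_l\cos z+\xi_l'\sin z),\qquad a_m=\mathbb E\Big(\min_{l\le m}\log^-|F(\xi_l)|\Big)^2<\infty.$$
For real $z$, $h_l(z)$ has the law of $F$, and $h_l(0)$ and $h_l(\pi/2)$ are independent. Mehler's identity
$$\mathbb E\,h_l(z)h_l(z')=\sum_n\cos^n(z-z')\,\mathbb EF_n^2$$
extends to complex arguments. With $z'=\bar z$ it gives $\mathbb E|h_l(z)|^2\le K$ for $|\mathrm{Im}\,z|\le3/4$.

Let $\mathcal O$ be the open $\frac12$-neighbourhood of $I=[0,\pi/2]$ in $\mathbb C$, and let $M=1+\max_{l\le m}\sup_{\mathcal O}|h_l|$. The sub-mean inequality gives $\mathbb EM^2\le CmK$. The function
$$\varphi=\log M-\log\max_{l\le m}|h_l|$$
is nonnegative and superharmonic in $\mathcal O$.

Every such function satisfies $\|\varphi\|_{L^2(I)}\le C\min_I\varphi$. Indeed, by the Riesz decomposition and Minkowski's inequality, it is enough to check positive harmonic functions and Green functions. Harnack's inequality handles the former, and the latter when the pole is at distance at least $1/4$ from $I$. For nearer poles, the Green function is uniformly bounded below on $I$, and its logarithmic singularity is square integrable.

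Bound $\min_I\varphi$ by $\min\{\varphi(0),\varphi(\pi/2)\}$, square, and take expectations. This gives $a_m\le2^\beta(a_{2m}+mK)$ with $\beta>0$ absolute. Hence
$$a_1\le m^\beta(a_m+mK)$$
for every power of two $m$.

Hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(F^2\ge\frac12)\ge1/(4K^2)$. Therefore
$$a_m=\int_0^\infty2t\,\mathbb P(\log^-|F|>t)^m\,\mathrm dt\le1+e^{-(m-1)/(4K^2)}a_1.$$
Choose $m$ between $C'K^4$ and $2C'K^4$, with $C'$ absolute and so large that $m^\beta e^{-(m-1)/(4K^2)}\le\frac12$. Then $a_1\le CK^{4\beta+5}$. ∎

From now on $R$ is this constant. The next lemma takes the place of positivity.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for all vectors $x,y$ and every node $j$,*
$$\mathbb E\log|y^\top G(1)x|\ \ge\ \int_0^1\mathbb E\log|y^\top G(1,s)E_jG(s)x|\,\mathrm ds-C_0 .$$
*The value $-\infty$ is allowed on either side.*

*Proof.* Let $H(t,s)$ be the propagator of (4) with the term in $\mathrm dB_j$ deleted, and put $h=H_{jj}$. For $0\le s\le t\le1$ and deterministic $z$, the Itô formula and the Burkholder inequality give the dimension-free bounds
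$$\mathbb E\|H(t,s)z\|^8\le C\|z\|^8,\qquad \mathbb E\|H(t,s)z-z\|^8\le C(t-s)^4\|z\|^8.$$
By the flow property and independence of increments,
$$\mathbb E|h(t,s)-h(t',s')|^8\le C(|t-t'|+|s-s'|)^4.$$
Kolmogorov's criterion bounds the eighth moment of the $\frac18$-Hölder seminorm of $h$. So there is an integer $m\ge1$, depending only on $(B_l)_{l\ne j}$, such that $\mathbb Em\le C$ and $\frac12\le h(t,s)\le2$ whenever $0\le t-s\le1/m$.

Condition on $(B_l)_{l\ne j}$. Let $I=[a,a']$ be one of the $m$ equal subintervals of $[0,1]$. Condition also on the increments of $B_j$ outside $I$, and write $\mathbb E_I$ for the remaining expectation. Then $F=y^\top G(1)x=\tilde y^\top G(a',a)\tilde x$ with $\tilde x,\tilde y$ fixed. Put
$$\psi(s)=\tilde y^\top H(a',s)e_j,\qquad\phi(s)=e_j^\top H(s,a)\tilde x,\qquad\Theta=\iint_{a<s<t<a'}\psi(t)^2\phi(s)^2\,\mathrm ds\,\mathrm dt.$$
Variation of constants gives
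$$G(t,a)=H(t,a)+\int_a^tH(t,s)E_jG(s,a)\,\mathrm dB_j(s).$$
Iterating, for $n\ge1$ the $n$-th chaos kernel of $F$ on $s_1<\dots<s_n$ is
$$\psi(s_n)\,h(s_n,s_{n-1})\cdots h(s_2,s_1)\,\phi(s_1).$$
Consequently
$$\mathbb E_IF_1^2=\int_I\psi^2\phi^2,\qquad\mathbb E_IF_2^2\ge\frac\Theta4,\qquad\mathbb E_IF_n^2\le\frac{4^{n-1}\Theta}{(n-2)!}\quad(n\ge2).$$
So the conditional value of $S_R(F)$ is at most $C\,\mathbb E_IF^2$, whatever $\psi$ and $\phi$ are. Lemma 2 gives
$$\mathbb E_I\log|F|\ge\tfrac12\log\mathbb E_IF^2-C.$$

For $s\in I$, the quantity $D_s=y^\top G(1,s)E_jG(s)x$ is the product of the conditionally independent factors $\tilde y^\top G(a',s)e_j$ and $e_j^\top G(s,a)\tilde x$. The same expansion bounds their second moments by $\psi(s)^2+C\int_s^{a'}\psi^2$ and $\phi(s)^2+C\int_a^s\phi^2$. Hence
$$\int_I\mathbb E_ID_s^2\,\mathrm ds\le\mathbb E_IF_1^2+C\Theta\le C\,\mathbb E_IF^2.$$
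By Jensen's inequality,
$$m\int_I\mathbb E_I\log|D_s|\,\mathrm ds\le\tfrac12\log\big(Cm\,\mathbb E_IF^2\big)\le\mathbb E_I\log|F|+C+\tfrac12\log m.$$
If $\mathbb E_IF^2=0$, all three expressions equal $-\infty$. Integrate over the rest of $B_j$, average over the $m$ intervals, and then integrate over the other noises. ∎

Lemma 3 reduces the problem to single entries of $G$. Put $g(t)=e^{tA}$. Expanding (4) around $g$ gives
$$S_R(G_{ji}(t))=\sum_{n\ge0}R^n\sum_{l_1,\dots,l_n}\int_{0<s_1<\dots<s_n<t}g_{jl_n}(t-s_n)^2\cdots g_{l_1i}(s_1)^2\,\mathrm ds\le e^{(R+1)t},\tag{10}$$
where we used $\sum_jg_{jl}(t)^2\le e^{t}$. The next two lemmas treat diagonal and off-diagonal entries.

**Lemma 4.** *Given $T,\varepsilon>0$, if $\eta\le\eta(T,\varepsilon)$, then for all $j$ and $t\le T+2$,*
$$\mathbb E\,\big|\log|G_{jj}(t)|-B_j(t)+t/2\big|\le\varepsilon.$$

*Proof.* Gronwall's inequality gives $\mathbb E\|G(t)e_j-e^{B_j(t)-t/2}e_j\|^2\le C_T\eta^2$. So the variable in question tends to zero in probability as $\eta\to0$, uniformly in $N,A,j,t$. Since $\mathbb EG_{jj}(t)=g_{jj}(t)\ge\frac12$ for small $\eta$, Lemma 2 and (10) bound it uniformly in $L^2$. ∎

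**Lemma 5.** *Let $\mu\ge4\delta$. There are $p\in[\mu-\delta,2]$, a nonzero vector $v\ge0$, and a set $\mathcal D$ of pairs $(j,i)$, each carrying a weight $w_{ji}\in(0,\eta]$ and an integer $n_{ji}\ge0$, such that*
$$\sum_{j:(j,i)\in\mathcal D}v_jw_{ji}^p\ge\frac{v_i}{8R}\quad\text{for all }i,\tag{11}$$
$$\mathbb E\log|G_{ji}(n_{ji}+1+\sigma)|\ge\log w_{ji}+n_{ji}-C_\delta\quad\text{for }(j,i)\in\mathcal D.\tag{12}$$
*Here $\sigma$ is a sum of two uniform variables on $[0,1]$, independent of each other and of the noise.*

*Proof.* Put $\kappa=R+1$ and
$$w_{ji}^2=\int_0^\infty e^{-2\kappa t}g_{ji}(t)^2\,\mathrm dt.$$
Then $w_{ii}^2\le1/(2R)$. For $j\ne i$ we have $|g_{ji}(t)|\le b_{ji}e^t$, so $w_{ji}\le b_{ji}\le\eta$. Let $P_p$ be the matrix with zero diagonal and off-diagonal entries $w_{ji}^p$.

**I: Choice of $p$ and $v$.** Fix $j\ne i$ and let $\chi(z)=\sum_{r\ge1}(A^r)_{ji}z^r$. Then $|\chi|\le1$ on $|z|\le1/(2\eta)$. For $|\zeta-3\kappa|\le\kappa$,
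$$|\chi(1/\zeta)|=\left|\zeta\int_0^\infty e^{-\zeta t}g_{ji}(t)\,\mathrm dt\right|\le Cw_{ji}.$$
The points $1/\zeta$ fill a fixed disc inside the unit disc. Hadamard's three circles theorem about its centre, followed by Cauchy's estimate, gives
$$b_{ji}\le\max_{|z|\le1}|\chi(z)|\le(Cw_{ji})^{1-\varepsilon},\qquad\varepsilon=O\big(1/\log(1/\eta)\big).$$
Since $b_{ji}\le\eta$, it follows that $w_{ji}\ge b_{ji}^{1+\delta/2}$. In particular $w_{ji}^{\mu-\delta}\ge b_{ji}^\mu$.

By continuity $\rho([b_{ji}^\mu])=1$. Hence $\rho(P_{\mu-\delta})\ge1-\eta^\mu\ge\frac12$, while $\rho(P_2)\le2\eta^2$ by (5). Choose $p\in[\mu-\delta,2]$ with $\rho(P_p)=1/(4R)$, and let $v\ge0$ be a left Perron vector of $P_p$.

**II: Choice of $\mathcal D$.** Let $\Pi=[w_{ji}^2]$, so that $R\Pi\le\frac12I+RP_2$ entrywise. For $j\ne i$, the Laplace transform of (10) gives
$$\int_0^\infty e^{-2\kappa t}S_R(G_{ji}(t))\,\mathrm dt=\sum_{n\ge0}R^n(\Pi^{n+1})_{ji}\le4w_{ji}^2+4Y_{ji},\tag{13}$$
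where $Y=\sum_{n\ge2}(2R)^{n-1}P_2^n$. Let $\mathcal D$ consist of the pairs with $j\ne i$, $w_{ji}>0$ and $Y_{ji}\le2^{1/\delta}w_{ji}^2$.

For every other off-diagonal pair, $w_{ji}^2\le2^{-1/\delta}Y_{ji}$. Raising this to the power $p/2\in[\delta,1]$ gives
$$w_{ji}^p\le\tfrac12\sum_{n\ge2}(2R)^{n-1}(P_p^n)_{ji}.$$
These pairs therefore contribute at most
$$\tfrac12\sum_{n\ge2}(2R)^{n-1}(4R)^{-n}v_i=\frac{v_i}{8R}$$
to the sum $\sum_jv_j(P_p)_{ji}=v_i/(4R)$. This proves (11).

**III: Choice of $n_{ji}$.** For $(j,i)\in\mathcal D$, put
$$\gamma_n=\int_n^{n+1}g_{ji}(t)^2\,\mathrm dt,\qquad\beta_n=\int_{n+1}^{n+3}S_R(G_{ji}(t))\,\mathrm dt.$$
Then $\sum_ne^{-2\kappa n}\gamma_n\ge w_{ji}^2$, and (13) gives $\sum_ne^{-2\kappa n}(\beta_n+e^{2n}w_{ji}^2)\le C_\delta w_{ji}^2$. So some $n=n_{ji}$ satisfies
$$\beta_n+e^{2n}w_{ji}^2\le C_\delta\gamma_n.$$
For $t\in[n+1,n+3]$, the first chaos alone gives
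$$\mathbb EG_{ji}(t)^2\ge\int_n^{n+1}g_{jj}(t-s)^2g_{ji}(s)^2\,\mathrm ds\ge\gamma_n/4.$$
By Lemma 2,
$$\mathbb E\log|G_{ji}(t)|\ge\tfrac12\log(\gamma_n/4)-C\big(S_R(G_{ji}(t))/\gamma_n\big)^{1/2}.$$
Integrating against the density of $n+1+\sigma$, which is at most one, proves (12). ∎

### 5.3. Lower Estimation of the Growth Rates

*Proof of the lower bound in Theorem 1.* We first show that $\lambda_0\ge(\mu-1)/2-3\delta$. By (7) we may assume $\mu\ge4\delta$, so Lemma 5 applies.

**I: Constants.** Put
$$\theta=p-\delta\in[2\delta,2],\qquad\lambda^*=\frac{\theta-1}2-2\delta,\qquad d=\lceil e^{\theta^2T/2}\rceil.$$
Let $\Gamma$ be the expected maximum of $d$ independent $\mathscr N(0,T)$ variables. As $T\to\infty$, we have $\Gamma=\theta T+o(T)$ uniformly in $\theta$. We can therefore fix $T=T(\delta)$ such that
$$\Gamma-\frac{T+1}2-1-C_0-\lambda^*(T+1)\ge\frac{(1+\delta)\log d}{\theta}.\tag{14}$$
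Indeed, the left side is $(\theta/2+2\delta)T+o(T)$, and the right side is at most $(\theta/2+\delta)T+o(T)$. Take $\eta$ so small that Lemma 4 holds with $\varepsilon=1/\lceil e^{2T}\rceil\le1/d$.

**II: Candidates.** Fix $i$ with $v_i>0$. By (11), the sum of $v_jw_{ji}^\theta/v_i$ over $(j,i)\in\mathcal D$ is at least $\eta^{-\delta}/(8R)$. Since $\sum_{n\ge0}\sum_{M\ge1}e^{-\theta n/2}M^{-1-\delta}\le C_\delta$, there are $n$, $M\ge1$ and $M$ nodes $j$ with $(j,i)\in\mathcal D$, $n_{ji}=n$ and
$$v_jw_{ji}^\theta/v_i\ge C_\delta^{-1}\eta^{-\delta}e^{-\theta n/2}M^{-1-\delta}.$$
Otherwise, arranging the terms for each $n$ in decreasing order and summing would give a contradiction.

Keep $d^m$ of these nodes, where $d^m\le M<d^{m+1}$, and call them the *candidates* of $i$. Each candidate has $v_j>0$ and satisfies
$$\log w_{ji}+\frac n2+m\frac{(1+\delta)\log d}\theta\ge\frac1\theta\log\frac{v_i}{v_j}+\frac\delta2\log\frac1\eta-C_\delta.\tag{15}$$

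**III: A random path.** We divide time into *blocks* of length one, separated by *stretches*, and label each block with a node. The first block is $[0,1]$. Its label is a node $J_0$ with $v_{J_0}>0$.

Suppose that the last block so far has label $i$, and take $n$ and $m$ from Step II. The next *stage* consists of a stretch of length $n+1$ and then $m$ stretches of length $T$, each stretch being followed by a block. On the $m$ stretches of length $T$, the candidates of $i$ play a knockout tournament with a fixed bracket. In each round the survivors meet in groups of $d$, and the node whose Brownian motion has the largest increment on that stretch advances. All blocks of the stage are labelled with the champion.

Let $J_1,\dots,J_r$ be the first $r$ champions, and let $t_r$ be the end of stage $r$. Prescribing the champions fixes the schedule. The event that they take the prescribed values depends only on increments over the tournament stretches of that schedule. Conditionally on this event, the noise in each block is still Brownian and independent of the noise elsewhere.

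Choose an independent uniform time, called a *cut*, in each block. Applying Lemma 3 to the blocks one after another gives
$$\mathbb E\log|G_{J_rJ_0}(t_r)|\ge\mathbb E\sum\big(\log|G_{j'j}(s',s)|-C_0\big)-C.\tag{16}$$
The sum runs over consecutive cuts $s<s'$, with labels $j,j'$. The last constant covers one further cut and the two end pieces, by Lemma 4.

**IV: The contribution of a stage.** Condition on the earlier champions. Let $i$ be the last of them, and let $J$ be the next.

The first term of the stage involves only noise that is independent of $J$. By (12), its mean is at least $\mathbb E\log w_{Ji}+n-C_\delta$.

Now consider the term containing a given round. The groups in this round are determined by earlier rounds, so they are independent of the noise between the two cuts. Given all noise up to the later cut, each group winner is equally likely to become champion. Two facts follow. The increment of $B_J$ over the stretch has mean $\Gamma$. Also, bounding the winner's error by the sum of the errors in its group, the mean error in Lemma 4 at node $J$ is at most $d\varepsilon\le1$. The increments of $B_J$ inside the blocks have mean zero, and the mean distance between the cuts is $T+1$. So this term has mean at least $\Gamma-(T+1)/2-1-C_0$.

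The stage lasts $n+2+m(T+1)$, and $\lambda^*\le\frac12$. By (14) and (15), its mean contribution to (16), minus $\lambda^*$ times its duration, is at least
$$\frac1\theta\,\mathbb E\log\frac{v_i}{v_J}+\frac\delta2\log\frac1\eta-C_\delta\ \ge\ \frac1\theta\,\mathbb E\log\frac{v_i}{v_J}$$
for small $\eta$. These terms telescope. Thus, for fixed $A$,
$$\mathbb E\log\|G(t_r)\|\ge\lambda^*\,\mathbb Et_r-O(1)\qquad(r\to\infty).$$

We have $r\le t_r=O(r)$ deterministically. So $(\log\|G(t_r)\|-\lambda_0t_r)/r$ tends to zero almost surely. It is bounded in $L^2$, by submultiplicativity over unit intervals, so its mean also tends to zero. Hence $\lambda_0\ge\lambda^*\ge(\mu-1)/2-3\delta$.

**V: Moments.** Since $\lambda_q\ge\lambda_0$, it remains to show that $\lambda_q\ge(q-1)/2-\delta$. For $q<\delta$ this follows from (7).

For $q\in[\delta,2]$, take $r+1$ blocks, all labelled $1$, separated by $r$ stretches of length $T$. Let $t$ be the total length. Let $\Omega_r$ be the event that $B_1$ increases by at least $qT$ on every stretch. Then $\mathbb P(\Omega_r)=\varpi^r$, where $\log\varpi=-q^2T/2+o(T)$ uniformly in $q$. Apply Lemma 3 conditionally on $\Omega_r$, and Lemma 4 with $\varepsilon$ equal to the value of $\varpi$ at $q=2$. Jensen's inequality gives
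$$\frac1q\log\mathbb E\|G(t)\|^q\ge\frac rq\log\varpi+\mathbb E\big[\log|G_{11}(t)|\,\big|\,\Omega_r\big]\ge r\left(\frac{q-1}2T-o(T)\right)-C.$$
Choosing $T$ large in terms of $\delta$, and then $\eta$ small, completes the proof of Theorem 1. ∎

### 5.4. Estimation of Control Time and Energy

We return to general $k$ and $c$. The use of total mass in the next lemma follows the extinction arguments for lattice systems of Mueller and Perkins (2000).

**Lemma 6.** *Assume Conditions 1 and 2. Put $\gamma=1-\alpha$ and $K^2=4Ne^{L_1/k^2}/\gamma$. Then*
$$\mathbb P_x(\tau>k^{-2})\le K\|x\|_1^{\gamma},\qquad\text{and}\qquad\inf_{\|x\|\le a}\mathbb P_x(\tau\le2k^{-2})>0\quad\text{for every }a.$$

*Proof.* Let $y(t)=e^{-L_1t}\|x(t)\|_1$ and $t_0=k^{-2}$. Since $c\ge0$, (3) shows that the quadratic variation of $\|x\|_1$ has rate at least
$$\sum_iu(x_i)^2\ge k^2N^{-1}\|x\|_1^{2\alpha}.$$
So before $t_0\wedge\tau$, the drift of $y^\gamma$ is at most $-k^2K^{-2}y^{-\gamma}$. After localization,
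$$\mathbb E\int_0^{t_0\wedge\tau}y^{-\gamma}\,\mathrm dt\le K^2t_0\,y(0)^\gamma,\qquad\mathbb E\int_0^{t_0}y^\gamma\,\mathrm dt\le t_0\,y(0)^\gamma.$$
The Cauchy–Schwarz inequality gives $\mathbb E(t_0\wedge\tau)\le Kt_0\,y(0)^\gamma$, which proves the first claim.

For the second, use Girsanov's theorem to give each of $B_0,\dots,B_N$ the drift $-h$ on $[0,t_0]$. By (3) and $|u(s)|\ge k|s|$, the new mean of $\|x(t_0)\|_1$ is at most $e^{(L_1-hk)t_0}\sqrt N\,a$. For large $h$, the event $\{K\|x(t_0)\|_1^\gamma\le\frac12\}$ has new probability at least $\frac12$. The density has a second moment that does not depend on $x$, so the original probability is also bounded below. Now apply the first claim at time $t_0$. ∎

*Proof of Theorem 2.* Constants may now depend on everything except the initial state. Since $|u(s)-ks|\le k$, Gronwall's inequality shows that $\xi(t)=x(t)-G(t)x$ satisfies $\mathbb E_x\|\xi(t)\|^2\le C_T$ for $t\le T$. Hence, for $0<q\le2$ and $t\le T$,
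$$\tfrac12\mathbb E\|G(t)x\|^q-C_T\le\mathbb E_x\|x(t)\|^q\le2\,\mathbb E\|G(t)x\|^q+C_T.\tag{17}$$

**I: Upper bounds.** Let $\lambda_q<\lambda'<0$. Choose $T\ge2k^{-2}$ so large that, with $\vartheta=e^{q\lambda'T}<1$,
$$\mathbb E_x\|x(T)\|^q\le\vartheta\|x\|^q+C_1.$$
Let $a^q=2(C_1+1)/(1-\vartheta)$, and let $\varpi>0$ be the infimum in Lemma 6. Put
$$V(x)=\|x\|^q+\varpi^{-1}(C_1+1)\mathbf 1_{x\ne0}.$$
Treating $\|x\|>a$ and $\|x\|\le a$ separately gives
$$\mathbb E_xV(x(T))\le V(x)-1-\tfrac{1-\vartheta}2\|x\|^q\qquad(x\ne0).$$
Summing over steps gives
$$\sum_{n\ge0}\mathbb E\big[1+\|x(nT)\|^q;\ \tau>nT\big]\le C(1+\|x_0\|^q).$$
With (17) and $\|\boldsymbol u(x)\|\le k(\|x\|+\sqrt N)$, this yields $\mathbb E\tau+\mathbb E\mathcal E_q\le C(1+\|x_0\|^q)$.

Restarting at time $nT$ gives $\mathbb E\tau\le nT+C(1+\vartheta^n\|x_0\|^q)$. The choice $n=\lceil\log\|x_0\|/(|\lambda'|T)\rceil$ shows that
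$$\limsup_{\|x_0\|\to\infty}\frac{\mathbb E\tau}{\log\|x_0\|}\le\frac1{|\lambda'|}.$$
If $\lambda_0<0$, this applies to every $\lambda'\in(\lambda_0,0)$, by taking $q$ small.

**II: Irreducibility.** From now on, $A$ is irreducible and $c<1$. We claim that
$$\mathbb P\big(y^\top G(1)z\ne0\big)>0\qquad\text{for all }y,z\ne0.\tag{18}$$
Suppose not, and remove the scalar factor due to $B_0$. Then all chaos kernels vanish. With $E_l(s)=e^{-sA}E_le^{sA}$, this says that
$$y^\top e^AE_{l_n}(s_n)\cdots E_{l_1}(s_1)z=0\qquad(n\ge0)$$
for ordered times in $[0,1]$, and hence for all real times by analyticity. The vectors $E_{l_n}(s_n)\cdots E_{l_1}(s_1)z$ then span a nonzero proper subspace that is invariant under every $E_l$ and every $E_lA-AE_l$. It is a coordinate subspace, and $a_{li}=0$ whenever it contains $e_i$ but not $e_l$. This contradicts irreducibility.

**III: Lower bound for the time.** Let $\lambda'<\lambda_0$. By (18) and the theorem on irreducible products, there is $T$ with $\inf_{\|z\|=1}\mathbb E\log\|G(T)z\|>\lambda'T$. Since $\|G(T)^{\pm1}\|$ have all moments, for some small $s\in(0,\frac12]$,
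$$\sup_{\|z\|=1}\mathbb E\|G(T)z\|^{-s}<e^{-s\lambda'T}.$$
The ratio $(1+\|x\|)/(1+\|x(T)\|)$ is at most $(1+\|G(T)^{-1}\|)(1+\|\xi(T)\|)$, which is bounded in $L^1$. Its difference from $\|x\|/\|G(T)x\|$ tends to zero in probability as $\|x\|\to\infty$. So there is $a>0$ such that
$$\mathbb E_x(1+\|x(T)\|)^{-s}\le e^{-s\lambda'T}(1+\|x\|)^{-s}\qquad(\|x\|\ge a).$$
Let $\nu$ be the first multiple of $T$ at which $\|x\|<a$, so that $\nu\le\tau+T$. Optional stopping gives
$$\mathbb E\big[e^{s\lambda'\nu};\ \nu<\infty\big]\le\left(\frac{1+a}{1+\|x_0\|}\right)^s.$$
If $\lambda_0>0$, take $\lambda'=0$ to obtain assertion 2. If $\lambda_0<0$, Jensen's inequality gives $\mathbb E\nu\ge|\lambda'|^{-1}\log\|x_0\|-C$. Letting $\lambda'\uparrow\lambda_0$ completes assertion 1.

**IV: Infinite energy.** By (18) and compactness, $\mathbb E\|MG(1)z\|^q\ge C^{-1}\|M\|^q\|z\|^q$ for all matrices $M$ and vectors $z$. Take $M=G(T,1)$. If $\lambda_q>0$ and $T$ is large, (17) gives
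$$\mathbb E_x\|x(T)\|^q\ge2\|x\|^q-C_2.$$
Thus $\mathbb E\|x(nT)\|^q\to\infty$ when $\|x_0\|^q>C_2$. By the Markov property and the upper bound in (17), also $\mathbb E\|x(t)\|^q\to\infty$. Hence
$$\mathbb E\mathcal E_q\ge k^q\int_0^\infty\mathbb E\|x(t)\|^q\,\mathrm dt=\infty.\qquad∎$$

*Proof of Theorem 3.* We use a concavity comparison of the type introduced by Cox et al. (1996). Let $G$ solve (4) with $A=[\ell_{ij}]$. By (8), its entries are nonnegative. For $z\ge0$ and $\varepsilon>0$, put
$$\Phi(t,z)=\mathbb E\Big(\varepsilon+\sum_i(G(t)z)_i\Big)^p.$$
This function is $C^{1,2}$ up to the boundary of the orthant and solves the backward equation of (4). Differentiating under the expectation gives $\partial_i\Phi\ge0$ and $\partial_i\partial_j\Phi\le0$ for all $i,j$.

Let $z_i=|x_i|$. By (3), the drift of $z$ is at most $Az$ componentwise. Its covariation rates are at least those of the linear system, because $u(z_i)u(z_j)\ge k^2z_iz_j$ and $c\ge0$. So $\Phi(t-s,z(s))$ is a nonnegative local supermartingale in $s$.

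Let $\varepsilon\downarrow0$, and apply Lemma 1 with $v_i=1$ on intervals of length $k^{-2}$. Put $a=p(1-p)/2\le\frac18$. By (6), the factor for a full interval is at most $e^{-a}+8a/31\le e^{-a/2}$, and the factor for a partial interval is at most $32/31$. Therefore
$$\mathbb E\|x(t)\|_1^p\le2S_0e^{-\omega t}.\tag{19}$$

Condition (6) also gives $L_1\le k^2/32$, so $K^2\le5N/\gamma$ in Lemma 6. That lemma, Jensen's inequality and (19) yield
$$\mathbb P(\tau>t+k^{-2})\le\mathbb E\min\{1,K\|x(t)\|_1^\gamma\}\le\min\left\{1,\big(2S_0K^{p/\gamma}e^{-\omega t}\big)^\gamma\right\}.$$
Integrating over $t$ gives $\mathbb E\tau\le T^{\rm Sup}$. Finally, $\|\boldsymbol u(x)\|^q\le k^q(\|x\|_1^p+N^{p/2})$ for $q\le p$. Integrating up to $\tau$ and using (19) gives the energy bound. ∎

## 6. Concluding Remarks

At strong gain, the growth rates of a linear network under local noise are determined to leading order by the gain, the noise correlation $c$ and the branching exponent $\mu$. For strongly connected networks, this gives the threshold $(1-c)\mu=1$ for finite-time control, the control time from large initial states, and the integrable energies, up to the error in Theorem 1.

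Several questions remain. Theorem 1 does not resolve the window around the threshold. For May's ecosystem with independent noises, it leaves a gap between $k^2=N^{1-\varepsilon}$ and $k^2=CN\log N$. It also does not cover gains with $k^2$ comparable to $\|A\|$, and Theorem 2 excludes the critical cases $\lambda_q=0$. For nonlinear networks, Theorem 3 is only a sufficient condition. Finally, the range $\alpha<1/2$ needs separate treatment, since uniqueness of solutions can fail there.

## References

Aizenman, M., Molchanov, S., 1993. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157, 245–278.

Appleby, J.A.D., Mao, X., Rodkina, A., 2008. Stabilization and destabilization of nonlinear differential equations by noise. *IEEE Trans. Automat. Control* 53, 683–691.

Benoist, Y., Quint, J.-F., 2016. *Random Walks on Reductive Groups.* Springer.

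Bernard, M., Bouchaud, J.-P., Le Doussal, P., 2025. A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189.

Bouchaud, J.-P., Mézard, M., 2000. Wealth condensation in a simple model of economy. *Physica A* 282, 536–545.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Carmona, R., Molchanov, S., 1994. Parabolic Anderson problem and intermittency. *Mem. Amer. Math. Soc.* 108, no. 518.

Cox, J.T., Fleischmann, K., Greven, A., 1996. Comparison of interacting diffusions and an application to their ergodic theory. *Probab. Theory Related Fields* 105, 513–528.

Cranston, M., Mountford, T., Shiga, T., 2002. Lyapunov exponents for the parabolic Anderson model. *Acta Math. Univ. Comenianae* 71, 163–188.

Derrida, B., Evans, M.R., Speer, E.R., 1993. Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.* 156, 221–244.

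Derrida, B., Spohn, H., 1988. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.* 51, 817–840.

Evans, S.N., Ralph, P.L., Schreiber, S.J., Sen, A., 2013. Stochastic population growth in spatially heterogeneous environments. *J. Math. Biol.* 66, 423–476.

Furstenberg, H., Kifer, Y., 1983. Random matrix products and measures on projective spaces. *Israel J. Math.* 46, 12–32.

Gueudré, T., Dobrinevski, A., Bouchaud, J.-P., 2014. Explore or exploit? A generic model and an exactly solvable case. *Phys. Rev. Lett.* 112, 050602.

Janson, S., 1997. *Gaussian Hilbert Spaces.* Cambridge University Press.

Kane, D.M., 2011. A small PRG for polynomial threshold functions of Gaussians. *Proc. 52nd IEEE FOCS*, 257–266.

Mao, X., 1994. Stochastic stabilization and destabilization. *Systems Control Lett.* 23, 279–290.

May, R.M., 1972. Will a large complex system be stable? *Nature* 238, 413–414.

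Mueller, C., Perkins, E., 2000. Extinction for two parabolic stochastic PDE's on the lattice. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 301–338.

Nazarov, F., Sodin, M., Volberg, A., 2003. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.* 133, 269–283.

Peng, X., Zhou, S., 2023. Finite-time stochastic control for complex dynamical systems: The estimate for control time and energy consumption. arXiv:2307.07939.

Sun, Y.-Z., Leng, S.-Y., Lai, Y.-C., Grebogi, C., Lin, W., 2017. Closed-loop control of complex networks: A trade-off between time and energy. *Phys. Rev. Lett.* 119, 198301.

Yamada, T., Watanabe, S., 1971. On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11, 155–167.

Yu, X., Yin, J., Khoo, S., 2019. Generalized Lyapunov criteria on finite-time stability of stochastic nonlinear systems. *Automatica* 107, 183–189.
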